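# The Hammersley–Clifford Theorem with Dobrushin's Condition in Place of Positivity

Claude

*Autonomous unpublished manuscript*

Moussouris showed that a Markov system with forbidden states need not be Gibbsian. We prove that this cannot happen when dependence is weak. Consider a Markov system on a finite or countable locally finite graph, with finitely many values per site. If it satisfies Dobrushin's uniqueness condition on its support, then it is Gibbsian for a clique potential with hard cores, and so is every Markov system with the same support. The potential has a unique normal form, which inherits every symmetry of the system. The constant in Dobrushin's condition is the exact threshold, and Moussouris's four-site example lies on it. On triangle-free graphs, such as $\mathbb Z^d$, it suffices that no two conditional laws at a site be mutually singular. For finitely many sites with arbitrary state spaces, under irreducibility and a spectral bound on conditional correlations, we prove a quantitative form of the theorem. At bounded degree its constant does not depend on the number of sites.

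## 1. PRELIMINARIES

Let $G$ be a graph on a finite or countable set $Z$ of *sites*. Each site $v$ has a finite set $\partial v$ of neighbors and, except in Section 3, a finite set $\Omega_v$ of values. A *state* $x$ assigns a value to every site, and its restrictions $x_A$ are *substates*. As in [1], a *clan* is a set of mutually adjacent sites, possibly empty. We write $\omega$ for the supremum of the clan sizes, and $S+v$, $S-v$ for adding or removing a site.

Let $P$ be a probability measure on the states. Its *support* $X$ consists of the states whose finite substates all have positive probability. A substate is *allowed* if it extends to a member of $X$, and *forbidden* otherwise. A *move* at $v$ is a change of $x_v$ alone that leads from one member of $X$ to another.

We call $P$ *Markov* if, for every $v$, the conditional law of $x_v$ given all other sites is a function $p_v(\cdot\mid x)$ of $x_{\partial v}$. This law is then defined for every $x\in X$, and $p_v(a\mid x)>0$ exactly when setting $x_v=a$ leaves $x$ in $X$. On a finite graph this hypothesis follows from the conditions (M) of [1].

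A *potential* assigns to each nonempty clan $K$ a function $\varphi_K(x_K)$ that is real on allowed substates and $+\infty$ on forbidden ones. The infinite values are the *barriers* of [1]. We call $P$ *Gibbsian* for $\varphi$ if, for each finite $\Lambda$ and almost every substate $\xi$ outside $\Lambda$,

$$P(x_\Lambda\mid\xi)\ \propto\ \exp\Big(-\sum_{K\cap\Lambda\neq\emptyset}\varphi_K(x_\Lambda\xi)\Big).\tag{G}$$

On a finite graph this says that $P$, zeros included, is a product of clan factors. A potential is *normal* if each $\varphi_K$ is orthogonal in $L^2(P)$ to every function of $x_S$ with $S\subsetneq K$.

Every Gibbsian system is Markov. The converse holds for positive systems [2] and fails under constraints [1]. Moussouris therefore asked for classes of systems in which constraints are harmless. His candidate, the strongly Markovian systems, already excludes an ordinary three-site chain with two nonzero couplings, however small.

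We use instead the condition of Dobrushin [3], imposed only on the support. It requires numbers $c_{vu}\ge0$, for $u\ne v$, such that for every $v$ and all $x,y\in X$,

$$\|p_v(\cdot\mid x)-p_v(\cdot\mid y)\|\le\sum_{u\ne v:\ x_u\neq y_u}c_{vu},\qquad \sum_{u\neq v}c_{vu}<1.\tag{D}$$

The norm is total variation, equal to 1 for mutually singular laws. If the $p_v$ are defined for all boundary values, (D) follows from the usual form of the condition by changing one site at a time.

We also use a condition on the support alone, *$m$-fold overlap*:

> $(\mathrm O_m)$ For every site $v$ and any $m$ members of $X$, some one value can be placed at $v$ in all of them without leaving $X$.

Thus $(\mathrm O_2)$ says that no two conditional laws at a site are mutually singular. In particular (D) implies $(\mathrm O_2)$.

Before the proofs we compare these hypotheses with earlier ones. Markov systems are known to be Gibbsian if each site has a safe value that is always permitted [2], which gives $(\mathrm O_m)$ for every $m$. They are also Gibbsian if the graph is finite and chordal and (M) holds [4]. Geiger, Meek and Sturmfels [5] gave an algebraic test for factorization of a given distribution. Chandgotia [6] showed that on bipartite graphs the conclusion survives certain foldings and unfoldings of the support. Kahle and Sullivant [7] proved it for binary systems supported on natural distributive lattices. Our hypotheses are of a different kind, and we do not recover the results of [4], [6] or [7].

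On $\mathbb Z^2$, Chandgotia and Meyerovitch [8] constructed stationary Markov systems with no stationary finite-range potential. Barbieri et al. [9] obtained representations on constrained spaces by potentials that are not confined to clans.

Our treatment of (D) borrows the method of angles between subspaces, developed from Garland's work [10] by Dymara and Januszkiewicz [11] and Kassabov [12]. The qualitative decomposition of a Hilbert space under the hypothesis of Lemma 2 is due to Grinbaum-Reizes and Oppenheim [13]. Sum–intersection identities like (R) below are related to interaction decompositions in [14], and angles are applied to Hoeffding decompositions in [15]. Lemma 3 is in the spirit of Meshulam's common-neighbor criteria [16]. We prove these lemmas in the forms we need.

## 2. PROOFS OF GIBBS–MARKOV EQUIVALENCE

We first show that overlap makes all constraints local.

**Theorem 1.** *Let $P$ be Markov and satisfy $(\mathrm O_2)$.*

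*(i) For finite $W$, any two members of $X$ can be brought to agree on $W$ by moves at sites of $W$.*

*(ii) A substate is allowed if and only if all its clan substates are allowed.*

*Proof.* For (i), visit the sites of $W$ in turn, and at each give both states a common value.

For (ii), compactness reduces the claim to finite substates. Let $\sigma$ be a minimal forbidden substate, and suppose that its domain $U$ contains nonadjacent sites $u,v$. Choose $x\in X$ extending $\sigma_{U-u}$ and $y\in X$ extending $\sigma_{U-v}$. By (i) we may assume that they agree on $\partial v\setminus U$. Since $u\notin\partial v$, they then agree on all of $\partial v$. Hence
$$p_v(\sigma_v\mid y)=p_v(\sigma_v\mid x)>0.$$
Setting $y_v=\sigma_v$ gives a member of $X$ extending $\sigma$, a contradiction. So $U$ is a clan. ∎

The main result supplies the potential.

**Theorem 2.** *Let $P$ be a Markov system with finite value sets on a finite or countable locally finite graph $G$. Assume one of the following.*

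*(a) $P$, or some other Markov system on $G$ with the same support, satisfies* (D).

*(b) $G$ has no triangles, and $(\mathrm O_2)$ holds.*

*(c) $\omega$ is finite, and $(\mathrm O_m)$ holds with $m=2^{\omega+1}$.*

*Then $P$ is Gibbsian for exactly one normal potential. This potential is invariant under every automorphism of $G$, with relabeling of values, that preserves $P$.*

Part (a) contains the theorem for positive systems, because a product measure has $c=0$. It also places no limit on the strength of the interactions in $P$ itself. For example, uniform proper $q$-colorings of a graph of maximum degree $d$ admit $c_{vu}=1/(q-d)$ on edges. So if $q>2d$, every Markov system whose support is the set of proper $q$-colorings is Gibbsian, although no color is safe.

On a finite graph the pairwise conditions (LM) of [1] suffice as the Markov hypothesis on $P$. Indeed, Theorem 1(i) uses only overlap. It joins two states that agree on $\partial v$ by moves outside $\partial v$, and (LM) says that such moves do not change $p_v$.

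We begin the proof with finite $Z$. In $L^2(P)$, let $F_S$ be the subspace of functions of $x_S$, and put

$$H_v=F_{Z-v},\qquad H_T=\bigcap_{v\in T}H_v,\qquad L_T=\sum_{v\in T}H_v.$$

Thus $H_\emptyset$ is the whole space and $L_\emptyset=0$. Call the system *irreducible* if

$$H_T=F_{Z\setminus T}\quad\text{for every }T.\tag{I}$$

Under $(\mathrm O_2)$ this follows from Theorem 1(i). We say that $(\mathrm R_k)$ holds if

$$H_{T+t}\cap\sum_{v\in S}H_{T+v}=\sum_{v\in S}H_{T+t+v}\tag{R}$$

whenever $T$, $\{t\}$, $S$ are disjoint and $|S|\le k+1$. This identity will take the place of Möbius inversion about a reference state.

**Lemma 1.** *Assume* (I) *and $(\mathrm R_k)$. Let $\mathcal K$ be a family of sets of at most $k$ sites, closed under taking subsets. Then*

$$\bigcap_{T\notin\mathcal K}L_T=\sum_{S\in\mathcal K}F_S.$$

*Proof.* If $T\not\subseteq S$, then $F_S\subseteq L_T$. This gives one inclusion.

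For the other, apply (R) to the sites of $T$ one at a time to get

$$H_T\cap L_S=\sum_{v\in S}H_{T+v}\qquad(T\cap S=\emptyset,\ |S|\le k+1).$$

We deduce that

$$\bigcap_{j\notin S}L_{S+j}\subseteq F_S+L_S\qquad(|S|\le k).\tag{1}$$

To see this, let $f$ belong to the left side. Suppose $f=g+\ell$ with $g\in H_T$, $\ell\in L_S$ and $T\cap S=\emptyset$, as is possible for $T=\emptyset$. For $j\notin S\cup T$ we have
$$g\in H_T\cap L_{S+j}\subseteq H_{T+j}+L_S.$$
So $T$ can be enlarged until it equals $Z\setminus S$, and (I) gives (1).

Now let $f\in L_T$ for all $T\notin\mathcal K$. The family $\mathcal D(f)=\{S:f\notin L_S\}$ is closed under subsets and lies in $\mathcal K$. If it is empty, then $f=0$. Otherwise choose a maximal member $S$. By (1) there is $\phi\in F_S$ with $f-\phi\in L_S$. No set $T\notin\mathcal D(f)$ is contained in $S$, so $\phi\in L_T$ for all such $T$. Hence $\mathcal D(f-\phi)$ is strictly smaller than $\mathcal D(f)$, and induction finishes the proof. ∎

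To verify (R) we use two lemmas, proved in the Appendix. For closed subspaces $A,B$ of a real Hilbert space, let $\cos(A,B)$ be the least $r\ge0$ such that $|\langle g,h\rangle|\le r\|g\|\|h\|$ whenever $g\in A$ and $h\in B$ are orthogonal to $A\cap B$. It is standard that

$$\cos(A,B)=\cos(A^\perp,B^\perp)\tag{2}$$

(see [12, Lemma 3.9] or [17]). For $0<\gamma\le1$, call a finite family $(A_i)$ of closed subspaces *$\gamma$-separated* if $\cos(A_i,A_j)\le\rho_{ij}$ for $i\ne j$, where $\rho$ is a symmetric matrix with zero diagonal and largest eigenvalue at most $1-\gamma$. Subfamilies inherit this property.

**Lemma 2.** *Let $(A_i)$ be $\gamma$-separated, and fix an index $t$.*

*(i) The sum $\sum A_i$ is closed. Each $g$ in it can be written $\sum g_i$ with $g_i\in A_i$ and $\sum\|g_i\|^2\le\|g\|^2/\gamma$.*

*(ii) The family $(A_t\cap A_i)_{i\neq t}$ is $\gamma$-separated.*

*(iii) $A_t\cap\sum_{i\ne t}A_i=\sum_{i\ne t}(A_t\cap A_i)$.*

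A nonempty family of substates closed under restriction is a simplicial complex, whose vertices are the site–value pairs.

**Lemma 3.** *Let $\Delta$ be such a complex on $n\ge k\ge1$ sites. Suppose that for every site $v$, any $2^{k-1}$ faces not involving $v$ can be extended within $\Delta$ by one common value at $v$. Then $\tilde H_i(\Delta;\mathbb R)=0$ for $i\le k-2$.*

**Lemma 4.** *If $Z$ is finite, each hypothesis of Theorem 2 implies $(\mathrm R_\omega)$.*

*Proof under (a).* The identity (R) depends only on $X$, so we may assume that $P$ itself satisfies (D). Put $\alpha=\max_v\sum_uc_{vu}<1$.

Fix an allowed substate outside two sites $u,v$. Conditional expectation given $x_u$ multiplies the oscillation of a function of $x_v$ by at most $c_{vu}$, and likewise with $u$ and $v$ exchanged. On mean-zero functions of $x_v$, the operator
$$g\mapsto E\big[E[g\mid x_u]\,\big|\,x_v\big]$$
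therefore has all its eigenvalues at most $c_{uv}c_{vu}$. Its largest eigenvalue is the square of the maximal correlation of $x_u$ and $x_v$. Averaging over the fixed substate and using (I), we get

$$\cos(H_u,H_v)\le\rho_{uv}:=\sqrt{c_{uv}c_{vu}}.\tag{3}$$

For real numbers $s_u$,

$$\sum_{u\ne v}\rho_{uv}s_us_v\le\tfrac12\sum_{u\neq v}\big(c_{uv}s_u^2+c_{vu}s_v^2\big)\le\alpha\sum_us_u^2 .$$

So $(H_v)$ is $(1-\alpha)$-separated. By Lemma 2(ii) the same is true of $(H_{T+v})_{v\notin T}$ for every $T$. Lemma 2(iii) now gives (R).

*Reduction for (b) and (c).* Put $W=S+t$, so that $|W|\le\omega+2$. An element of the left side of (R) is the term $g_t$ of a relation

$$\sum_{v\in W}g_v=0,\tag{4}$$

where $g_v$ does not involve the sites in $T+v$. We must write $g_t$ as a sum of functions that each omit one further site of $W$. This can be done separately for each allowed substate $\tau$ on $Z\setminus(T\cup W)$.

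Fix $\tau$, and let $\Delta$ be the complex of substates $\sigma$ on subsets of $W$ for which $\sigma\tau$ is allowed. Extending faces to members of $X$ shows that $\Delta$ inherits the overlap condition.

*Proof under (c).* Put $n=|W|$. Up to signs, (4) says that $(g_v)$ is an $(n-2)$-cocycle of $\Delta$. Since $2^{n-1}\le2^{\omega+1}$, Lemma 3 with $k=n$ shows that it is a coboundary. This gives the required form of $g_t$.

*Proof under (b).* Here $|W|\le4$. We use only values that are vertices of $\Delta$, and call two values *compatible* if they form an edge of $\Delta$. By Theorem 1(ii), values at nonadjacent sites are always compatible, and pairwise compatible values form a face. The neighbors of a site are mutually nonadjacent, so $(\mathrm O_2)$ gives:

> $(*)$ Given at most two values at each of the other sites of $W$, there is a value at $v$ compatible with all of them.

Call a relation (4) *elementary* if its only nonzero terms are $g_u=-g_v$, a function omitting both $u$ and $v$. We prove by induction on $|W|$ that every relation is a sum of elementary ones. The case $|W|=1$ is trivial.

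It suffices to find one $v$ for which $g_v$ is a sum of functions that each omit a second site. We can then subtract elementary relations to make $g_v=0$, adjoin the value at $v$ to $\tau$, and apply the induction hypothesis.

Suppose first that $W-v$ contains no edge for some $v$. Then $g_v$ is defined on a full product. Choose two values at each site of $W-v$, and by $(*)$ a value at $v$ compatible with all of them. The alternating sum over this box annihilates each $g_u$ with $u\neq v$, and hence annihilates $g_v$. A function on a product for which all such sums vanish is a sum of functions that each omit a variable. This settles the case.

A triangle-free graph on at most four sites is bipartite. So in the remaining case $W=\{1,2,3,4\}$, where neither $13$ nor $24$ is an edge. Denote values at these sites by $a,b,c,d$. For $b,b',d,d'$ write

$$\square g=g(b,d)-g(b',d)-g(b,d')+g(b',d').$$

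By $(*)$ there are values $a$ and $c$ compatible with all four. For any such $a$ and $c$, (4) gives

$$\square\, g_3(a,\cdot,\cdot)=-\square\, g_1(c,\cdot,\cdot).$$

The common value $\chi(b,b';d,d')$ is therefore independent of $a$ and $c$. It is antisymmetric in each pair of arguments.

We claim that $\chi$ is additive in the first pair. Fix $d,d'$ and omit them from the notation. Call a value at site 1 or 3 *good* if it is compatible with both $d$ and $d'$. On the set of $b$ compatible with one good value, $\chi(b,b')$ has the form $h(b)-h(b')$.

Given $b_0,b_1,b_2$, with indices mod 3, use $(*)$ to choose

- a good $a_i$ compatible with $b_i$ and $b_{i+1}$;
- any good $c$;
- a value $b_i^*$ compatible with $a_{i-1}$, $a_i$ and $c$.

Using $a_i$ we find

$$\chi(b_i,b_{i+1})=\chi(b_i,b_i^*)+\chi(b_i^*,b_{i+1}^*)+\chi(b_{i+1}^*,b_{i+1}).$$

Sum over $i$. The outer terms cancel. The middle terms sum to zero, because every $b_i^*$ is compatible with $c$. This proves the claim, and additivity in the second pair follows by symmetry.

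Hence $\chi=\square h$, where $h(b,d)=\chi(b,b_0;d,d_0)$ for fixed $b_0,d_0$. For each $a$, the function $g_3(a,\cdot,\cdot)-h$ is defined on a product set and is annihilated by every $\square$. So

$$g_3=h(b,d)+h'(a,b)+h''(a,d),$$

as required. ∎

*Proof of Theorem 2.* Each hypothesis implies $(\mathrm O_2)$, so Theorem 1 applies.

*Finite graphs.* If $u$ and $v$ are nonadjacent, then on $X$

$$\log P(x)=\log p_v(x_v\mid x)+\log P(x_{Z-v})\in H_u+H_v.$$

So $\log P\in L_T$ whenever $T$ is not a clan. By Lemmas 1 and 4, $-\log P$ is a sum of clan functions on $X$. By Theorem 1(ii), barriers account for all the zeros.

*Conditional systems.* Let $\Lambda$ be a finite set in a general graph. For almost every outside substate $\xi$, the law $P(\cdot\mid\xi)$ is carried by
$$X^\xi=\{x_\Lambda:x_\Lambda\xi\in X\}$$
and has single-site conditional laws $p_v$. Call such a $\xi$ *typical*. The support of this law is closed under moves, so by Theorem 1(i) it is all of $X^\xi$.

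This finite Markov system inherits (b) or (c) directly. It also inherits (a). Indeed, by Theorem 1(ii) the set $X^\xi$ depends only on the values of $\xi$ next to $\Lambda$. These values have positive probability under the system satisfying (D), so $X^\xi$ is also the support of one of its conditional systems.

Finally, suppose that $\Lambda$ contains all sites within distance 2 of $v$. Then no clan meets both $\partial v+v$ and $Z\setminus\Lambda$. By Theorem 1(ii),

$$\text{every allowed substate on }\partial v+v\text{ occurs in }X^\xi.\tag{5}$$

*Existence.* For each move $x\to y$ at a site $v$, consider the linear equation

$$\sum_{K\ni v}\big[\varphi_K(x)-\varphi_K(y)\big]=\log\frac{p_v(y_v\mid x)}{p_v(x_v\mid x)}.\tag{6}$$

The unknowns are the finite values of $\varphi$, and each equation involves finitely many. By (5) and the finite case, applied to a large $\Lambda$, every finite set of these equations has a solution. An inconsistent linear system has a finite combination reading $0=1$, so the whole system has a solution.

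For typical $\xi$, the two sides of (G) now have the same ratios across moves, and moves connect $X^\xi$. Both sides vanish outside $X^\xi$, by Theorem 1(ii). Thus (G) holds.

By induction on $|K|$, a function of $x_K$ is a constant plus a sum of normal functions on nonempty subsets of $K$. Each site lies in finitely many clans, so we may regroup the terms into a normal potential. This preserves (6).

*Uniqueness.* Every potential for $P$ satisfies (6), since allowed finite substates have positive probability. Let $\psi$ be the difference of two normal potentials, taken on allowed substates. Suppose $\psi\ne0$. Choose $K$ maximal with $\psi_K\ne0$, a site $v\in K$, and a conditional system satisfying (5).

In that system $\sum_{K'\ni v}\psi_{K'}$ lies in $H_v$. Every nonzero term other than $\psi_K$ omits a site of $K$. Hence $\psi_K\in F_K\cap L_K$. Apply Lemma 1 to the family of proper subsets of $K$. It expresses $\psi_K$ as a sum of functions of proper subsets, and by (5) this holds on all allowed substates on $K$. Normality forces $\psi_K=0$, a contradiction.

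A symmetry of $P$ carries a normal potential for $P$ to another, and therefore fixes it. ∎

## 3. SYSTEMS THAT ARE NEARLY MARKOVIAN

In this section $Z$ is finite, the $\Omega_v$ are arbitrary measurable spaces, and $P$ need have no density with respect to a product measure. We do not assume that $P$ is Markov.

The subspaces $F_S$, $H_v$ and $L_T$ of $L^2(P)$ are defined as before, and Lemma 1 holds with the same proof. Under (I), $\cos(H_u,H_v)$ is the conditional maximal correlation of $x_u$ and $x_v$ given the other sites. Put
$$\delta_T(f)=\operatorname{dist}(f,L_T).$$
For $T=\{u,v\}$ this measures how far $f$ is from the additive form of the Markov condition on that pair.

**Theorem 3.** *Suppose that $P$ satisfies* (I) *and that $(H_v)$ is $\gamma$-separated. Let $G$ be any graph on $Z$ in which each site belongs to at most $b$ clans. Then the space $\mathcal G=\sum_{K\text{ a clan}}F_K$ is closed, and for every $f\in L^2(P)$,*

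$$\operatorname{dist}(f,\mathcal G)^2\ \le\ C\sum_{\{u,v\}\text{ nonadjacent}}\delta_{\{u,v\}}(f)^2,\qquad C=\frac{2b\,(\omega+1)!}{\gamma^{\,\omega+1}}.$$

*Proof.* Lemma 2 gives (R) and shows that each $L_T$ is closed. So $\mathcal G$ is closed, by Lemma 1.

Put $N_v=H_v^\perp$ and $N_T=\bigcap_{v\in T}N_v=L_T^\perp$. By (2) the family $(N_v)$ is $\gamma$-separated. By Lemma 2(ii), so is $(N_{T+v})_{v\notin T}$ for every $T$.

We first show that if $g\in N_S$ and $g\perp F_S$, then

$$g=\sum_{j\notin S}g_j,\qquad g_j\in N_{S+j},\qquad\sum_j\|g_j\|^2\le\|g\|^2/\gamma.\tag{7}$$

By (I) and Lemma 2(i), $g\in F_S^\perp=\sum_{j\notin S}N_j$. Suppose that $g\in\sum_{j\notin S}N_{T+j}$ for some $T\subsetneq S$, and take $s\in S\setminus T$. Since $g\in N_{T+s}$, Lemma 2(iii) lets us replace $T$ by $T+s$. We thus reach $T=S$, and Lemma 2(i) gives (7).

Let $g_\emptyset$ be the component of $f$ orthogonal to $\mathcal G$. We define $g_S\in N_S$ for clans $S$ of increasing size. Each $g_S$ is split by (7) into pieces $g_{S,j}$. A piece is *final* if $S+j$ is not a clan. The other pieces are collected into
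$$g_{S'}=\sum_{j\in S'}g_{S'-j,\,j}.$$

We must check that $g_S\perp F_S$, so that (7) applies. At stage $k$, the vector $g_\emptyset$ is the sum of the $g_S$ with $|S|=k$ and the earlier final pieces. Fix one such $S$. Every other term lies in some $N_T$ with $T\not\subseteq S$, and is therefore orthogonal to $F_S$. So is $g_\emptyset$, and the claim follows.

Put $E_k=\sum_{|S|=k}\|g_S\|^2$. By Cauchy–Schwarz and (7), $E_k\le kE_{k-1}/\gamma$. The process ends after stage $\omega$, when $g_\emptyset$ is the sum of the final pieces. These satisfy

$$\sum_{\rm final}\|g_{S,j}\|^2\le\sum_{k=0}^{\omega}\frac{k!}{\gamma^{k+1}}\|g_\emptyset\|^2\le\frac{(\omega+1)!}{\gamma^{\omega+1}}\|g_\emptyset\|^2 .$$

Also

$$\|g_\emptyset\|^2=\langle f,g_\emptyset\rangle\le\sum_{\rm final}\delta_{S+j}(f)\,\|g_{S,j}\|.$$

For each final piece choose $i\in S$ not adjacent to $j$. Then $\delta_{S+j}(f)\le\delta_{\{i,j\}}(f)$, and each nonadjacent pair is chosen at most $2b$ times. Cauchy–Schwarz completes the proof. ∎

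**Corollary.** *(i) Let $P$ be a finite system whose conditional laws at each site, given all other sites, satisfy* (D) *with row sums at most $\alpha<1$. Let $G$ be any graph on $Z$. There are real clan functions $\varphi_K$ such that*

$$E\Big(\log P+\sum_K\varphi_K\Big)^2\le C\sum_{\{u,v\}\text{ nonadjacent}}E\Big(\log\frac{P(x)\,P(x_{Z-u-v})}{P(x_{Z-u})\,P(x_{Z-v})}\Big)^2,$$

*where $C$ is the constant of Theorem 3 with $\gamma=1-\alpha$.*

*(ii) Let the $\Omega_v$ be standard Borel spaces, and let $P$ satisfy the hypotheses of Theorem 3. Let $Q$ be equivalent to $P$, with $\log(dQ/dP)\in L^2(P)$. Suppose that under both measures any two nonadjacent sites are conditionally independent given the rest. Then $dQ/dP$ is a product of clan factors.*

*Proof.* (i) Condition (I) follows from overlap, and separation was proved in Lemma 4. Neither argument used the graph. The logarithm on the right differs from $\log P$ by an element of $H_u+H_v$, so Theorem 3 applies to $f=\log P$.

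(ii) For nonadjacent $u,v$, the function $f=\log(dQ/dP)$ is a measurable function of $x_{Z-u}$ plus a measurable function of $x_{Z-v}$. Given $x_{Z-u-v}$, the two summands are independent. Their sum is conditionally square integrable, so each of them is. Hence
$$f=E[f\mid x_{Z-u}]+E[f\mid x_{Z-v}]-E[f\mid x_{Z-u-v}].$$
Thus $\delta_{\{u,v\}}(f)=0$, and Theorem 3 gives $f\in\mathcal G$. ∎

## 4. SYSTEMS AT THE THRESHOLD

Two failures of the equivalence appear in [1]: the zeros may not come from barriers, and the system may not even be a limit of positive Gibbs systems. Both begin at Dobrushin's constant.

The four-site example of [1] is the uniform law, on a square, of the states

$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001.$$

Every clan substate is allowed, so its zeros do not come from barriers. The conditional probabilities of the value 1 at the four sites are

$$\frac{x_2+1-x_4}{2},\qquad\frac{x_1+x_3}{2},\qquad\frac{x_2+x_4}{2},\qquad\frac{x_3+1-x_1}{2}.$$

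The first inequality in (D) thus holds with $c=\frac12$ on every edge, and every row sum equals 1. So the strict inequality in (D) cannot be relaxed.

The second failure can occur even when all zeros come from barriers.

**Theorem 4.** *For every $\varepsilon>0$ there is a system on the octahedron, with three values per site, that satisfies* (M)*, $(\mathrm O_2)$, and the first inequality of* (D) *with row sums below $1+\varepsilon$. It is neither Gibbsian nor a limit of positive Gibbs systems.*

*Proof.* Write a state as $(x_1,x_2,x_3,y_1,y_2,y_3)$, with values and indices in $\mathbb Z/3$. All pairs of sites are adjacent except those carrying $x_i$ and $y_i$. Let $X$ consist of the states in which neither the triple $x$ nor the triple $y$ takes three different values. A state excludes at most one value at each site, so $(\mathrm O_2)$ holds.

Let $z(a,b)\in\{-1,0,1\}$ be congruent to $b-a$. Put $u_i=z(x_i,x_{i+1})$ and $w_i=z(y_i,y_{i+1})$. On $X$ we have $\sum u_i=\sum w_i=0$. It follows that

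$$f=u_iw_{i+1}-u_{i+1}w_i$$

does not depend on $i$. Define $P_t\propto e^{tf}$ on $X$.

The first term of $f$ and the constraint on $x$ do not involve $y_i$. The second term and the constraint on $y$ do not involve $x_i$. So $x_i$ and $y_i$ are conditionally independent given the rest. These are the only conditions in (M) for this graph.

At $t=0$, a conditional law depends only on the other two sites of its own triple. It is uniform on two or three values, and any two such laws are at distance at most $\frac12$. So we may take $c=\frac12$ within each triple and $c=0$ between the triples. The conditional laws are continuous in $t$. For small $t$ it therefore suffices to add $\varepsilon/5$ to $c_{vu}$ for each of the four neighbors $u$ of $v$.

Let $\mu$ be the signed measure with weight $z(a,b)$ on $x=(a,b,b)$. Let $\nu$ have weight $z(a,b)$ on $y=(a,a,b)$. All one-site marginals of $\mu$ and $\nu$ vanish. Every clan meets one of the two triples in at most one site, so all clan marginals of $\mu\otimes\nu$ vanish.

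The measure $\mu\otimes\nu$ has weight $+1$ on 18 members of $X$ and weight $-1$ on 18 others. In any Gibbs system, and hence in any limit of Gibbs systems, the products of the probabilities of these two groups agree. This is a balanced condition in the sense of [1]. But
$$\int f\,d(\mu\otimes\nu)=\int u_1\,d\mu\int w_2\,d\nu=36,$$
so under $P_t$ the two products have ratio $e^{36t}$. Any small $t\neq0$ gives the required system. ∎

Thus Theorem 2(b) does not extend to all graphs. The example also shows that the spectral threshold in Theorem 3 is sharp. The measure $P_0$ satisfies (I), and by (3) its cosines are bounded by a matrix with largest eigenvalue 1. Yet $\delta_{\{u,v\}}(f)=0$ for every nonadjacent pair, while $f\notin\mathcal G$.

## 5. SUGGESTIONS FOR FURTHER WORK

What is the least $m$ for which $(\mathrm O_m)$ suffices on all graphs with clans of size at most $\omega$? For $\omega=2$ the answer is 2. For $\omega=3$ our results place it between 3 and 16. We do not know whether exponential growth is necessary.

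The spectral hypothesis of Theorem 3 gives a potential on the support, but we obtained the barriers from overlap. Which hypotheses on correlations alone force the constraints to be local?

It would also be useful to remove the dependence of $C$ on the graph, and the integrability assumption from part (ii) of the Corollary.

## APPENDIX

*Proof of Lemma 2.* (i) In the direct sum $\bigoplus A_i$, let $\mathcal E$ be spanned by the vectors with entries $e$ and $-e$ in positions $i$ and $j$, where $e\in A_i\cap A_j$. Suppose $(g_i)\perp\mathcal E$. Then $g_i$ and $g_j$ have the same projection $e$ on $A_i\cap A_j$, so

$$\langle g_i,g_j\rangle=\|e\|^2+\langle g_i-e,g_j-e\rangle\ge-\rho_{ij}\|g_i\|\|g_j\|.\tag{8}$$

Hence $\|\sum g_i\|^2\ge\gamma\sum\|g_i\|^2$ on $\mathcal E^\perp$. The summation map vanishes on $\mathcal E$. This proves (i), and shows that the kernel of the map is the closure of $\mathcal E$.

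(ii) This is Kassabov's estimate [12]. Put

$$\rho'_{ij}=\frac{\rho_{ij}+\rho_{it}\rho_{jt}}{\sqrt{(1-\rho_{it}^2)(1-\rho_{jt}^2)}}\quad(i\ne j),\qquad\rho'_{ii}=0 .$$

The Schur complement of the $(t,t)$ entry of $I-\rho$ is at least $\gamma I$, and its diagonal entries lie in $(0,1]$. Rescaling it to have unit diagonal gives $I-\rho'$. So $I-\rho'\ge\gamma I$, and in particular $\rho'_{ij}<1$. It remains to show that $\rho'$ bounds the cosines.

Let $B_i=A_i^\perp$, let $\Pi$ be the projection on $A_t$, and put $U_i=\Pi B_i$. If $b\in B_i$ is orthogonal to $B_i\cap B_t$, then by (2)

$$\|(1-\Pi)b\|\le\rho_{it}\|b\|,\qquad\|\Pi b\|^2\ge(1-\rho_{it}^2)\|b\|^2.$$

So $U_i$ is closed. Its orthogonal complement in $A_t$ is $A_t\cap A_i$. By (2) it suffices to bound $\cos(U_i,U_j)$.

Take unit vectors $g\in U_i$ and $h\in U_j$ orthogonal to $U_i\cap U_j$. Choose $(b_i,b_j)\in B_i\oplus B_j$ of least norm with $\Pi b_i+\Pi b_j=g-h$. By minimality, $b_i\perp B_i\cap B_t$ and $b_j\perp B_j\cap B_t$, and the two vectors have the same projection on $B_i\cap B_j$. As in (8),

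$$\langle\Pi b_i,\Pi b_j\rangle\ge-(\rho_{ij}+\rho_{it}\rho_{jt})\|b_i\|\|b_j\|\ge-\rho'_{ij}\|\Pi b_i\|\|\Pi b_j\|.$$

Now $\Pi b_i=g+e$ and $\Pi b_j=-h-e$ for some $e\in U_i\cap U_j$, so both have norm at least 1. Therefore

$$2-2\langle g,h\rangle=\|\Pi b_i+\Pi b_j\|^2\ge2(1-\rho'_{ij}).$$

Replacing $h$ by $-h$ gives $|\langle g,h\rangle|\le\rho'_{ij}$.

(iii) An element of the left side is the $t$-th entry of a vector in the kernel of summation. By the proof of (i), it lies in the closure of $\sum_{i\ne t}(A_t\cap A_i)$. This sum is closed by (ii) and (i). The reverse inclusion is clear. ∎

*Proof of Lemma 3.* We use induction on $k$. For $k=1$ the complex has a vertex, which is all that is asserted.

Let $k\ge2$ and fix a site $v$. For a face $\sigma$ not involving $v$, let $A(\sigma)$ be the nonempty set of values at $v$ that extend it. Let $\Delta'$ be the simplicial complex of all sets $\sigma\cup B$ with $B\subseteq A(\sigma)$. Filter its augmented chain complex by $|\sigma|$. The quotients are sums of shifted augmented chain complexes of nonempty simplices, so $\Delta'$ is acyclic. Hence
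$$\tilde H_i(\Delta)\cong H_{i+1}(\Delta',\Delta).$$

The faces of $\Delta$ are those with $|B|\le1$. Filter the relative complex by $|B|$. It then suffices to show, for $B\subseteq A(\emptyset)$ with $|B|\ge2$, that

$$\Delta_B=\{\sigma:B\subseteq A(\sigma)\}$$

has no reduced homology in degrees at most $k-1-|B|$. This is trivial if $|B|>k$.

Otherwise put $k'=k+1-|B|$, so that $1\le k'\le k-1\le n-1$. Given $2^{k'-1}$ faces of $\Delta_B$ that omit a site $u\ne v$, adjoin each element of $B$ to each of them. This gives at most $|B|\,2^{k-|B|}\le2^{k-1}$ faces of $\Delta$, and these have a common extension at $u$. So $\Delta_B$ satisfies the hypothesis for $k'$. By induction its homology vanishes through degree $k'-2=k-1-|B|$. ∎
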